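# A CURVATURE INTEGRAL AS AN EXACT ℓ₁ PENALTY FUNCTION FOR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We extend the ℓ₁ exact penalty function to semi-infinite programs with sufficiently smooth constraints and polytopal index sets, as an ordinary integral over the violated indices. The integrand is built from the Gauss curvature of the level sets of the constraint. With no nondegeneracy assumption, the penalty is continuous and is exact whenever the ℓ∞ penalty is. It is locally Lipschitz if the constraints are analytic. Near a nondegenerate solution whose active indices are interior or lie in facets, it equals the ℓ₁ penalty of the reduced finite problem.

We also show that curvature is needed. For index sets of dimension at least two, no nonnegative integrand in the constraint and its first derivatives is both exact and locally Lipschitz on all regular problems with quadratic polynomial constraints. Among continuous, nonnegative, Euclidean-invariant integrands of any order that charge each peak its height, ours is the smallest.

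*Key words:* Semi-infinite programming, exact ℓ₁ penalty functions, integral penalties, Gauss curvature.

## Introduction

The ℓ₁ penalty function of nonlinear programming has three useful properties. It is a sum to which each violated constraint contributes separately, it is exact, and it is locally Lipschitz. When the constraints form a continuum, the sum should become an integral. To our knowledge, no function proposed for semi-infinite programming has kept all three properties.

The integral of the violation (Pietrzykowski (1970)) is not exact, because a small violation occupies a small set. Watson (1981) and Coope and Watson (1985) add up the violations at the local minimizers of the constraint. This is the ℓ₁ penalty of the locally reduced problem, but it jumps when a violated local minimizer appears or disappears.

Conn and Gould (1987) sought an exact and continuous ℓ₁ function based on integrals, and divided Pietrzykowski's integral by the volume of the violated set. The quotient is no longer additive over the violations, and their analysis rests on convexity or nondegeneracy hypotheses. They noted that normalizing each connected violation separately destroys continuity.

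Later integral methods drive a parameter to a limit (Auslender, Goberna and López (2009)), divide by a power of an auxiliary variable (Lin et al. (2014)), or use fractional powers (Yang, Chen and Zhou (2016)). The alternative is to give up integrals and penalize only the largest violation, as in Tanaka, Fukushima and Ibaraki (1988) and Bigi and Tomassini (2026).

In this paper we show that all three properties can be kept for analytic constraints on polytopes, however degenerate their minima in the index variable may be. We also show that the integrand is, in a precise sense, forced.

The geometric idea that we use is classical. Total curvature is the mean number of critical points of a random linear function (Chern and Lashof (1957); for polyhedra, Banchoff (1967)). Curvature integrals over level sets occur in Sobolev inequalities (Trudinger (1997)), and their signed version is the Euler integral of Baryshnikov and Ghrist (2010). For violations away from the boundary, Lemma 2.1 and Theorem 2.2 below are forms of these ideas. Persistence (Cohen-Steiner et al. (2010)) gives another stable way of adding up peaks, but it is defined by a global pairing of critical points. Our contributions are the penalty function, its continuity and Lipschitz continuity through degeneracies, and the impossibility and uniqueness theorems.

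Section 1 defines the function. Section 2 proves exactness and identifies the function in the convex–concave and nondegenerate cases. Section 3 proves continuity and, for analytic constraints, Lipschitz continuity. Section 4 shows why curvature is needed, and Section 5 discusses limitations.

## 1. The problem and the curvature penalty

We consider the problem

$$\text{SIP:}\quad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \phi_i(x,t)\ge 0\quad\forall t\in T_i,\ i=1,\dots,m.$$

The following assumption is in force throughout.

**Assumption 1.** Each $T_i\subset\mathbb R^{p_i}$ is a compact convex polytope with nonempty interior. The function $f$ is $C^1$, and $\phi_i$ is $C^{p_i+1}$ on a neighbourhood of $\mathbb R^n\times T_i$.

An index set that is a finite union of smooth images of polytopes, such as a ball or a sphere, is brought to this form by substitution.

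We first define the penalty for a single function $g$ on a polytope $T\subset\mathbb R^p$. Here $g$ stands for $-\phi_i(x,\cdot)$, so that $\{g>0\}$ is the violated set. We write $a_+=\max(a,0)$.

By a *face* of $T$ we mean a relatively open face. The interior and the vertices are included, so the faces partition $T$. For a face $F$ of dimension $q$, let $E_F$ be the parallel linear subspace. Let $K_F\subset E_F^\perp$ be the cone of vectors $w$ such that every point of $F$ minimizes $w^Tt$ over $T$. At $t\in F$ write

$$\nabla g=\xi+\eta,\quad \xi\in E_F,\ \eta\in E_F^\perp,\qquad H=-\nabla^2g\,\big|_{E_F},$$

where the Hessian is restricted as a quadratic form.

Let $q\ge1$ and $\xi\ne0$. Let $A$ be the restriction of $H$ to $E_F\cap\xi^\perp$, and let $\omega_q$ be the area of the unit sphere $\mathbb S^{q-1}$. Define

$$\kappa_q(\xi,H)=\begin{cases}\omega_q^{-1}\,|\xi|^{2-q}\det A&\text{if $A$ is positive definite,}\\ 0&\text{otherwise,}\end{cases}\tag{1.1}$$

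and put $\kappa_q=0$ when $\xi=0$. For $q=1$ this means $\kappa_1=|\xi|/2$. Where the level surface of $g$ in $F$ is convex towards increasing $g$, $\omega_q\kappa_q$ is its Gauss curvature multiplied by $|\xi|$. Since (1.1) involves the product of the positive parts of the eigenvalues of $A$, it is locally Lipschitz on $\{\xi\neq0\}$.

The faces carry weights. Let $U=U'+U''$ be a standard normal vector in $E_F\oplus E_F^\perp$, and put

$$\alpha_F(v)=\Pr\big[\,U''-|U'|\,v\in K_F\,\big],\qquad v\in E_F^\perp .$$

These functions depend only on $T$. For the interior, $\alpha_F=1$. For a vertex $z$ the weight is a constant $\alpha_z$, the normalized exterior angle. We define

$$P_T(g)=\sum_{\dim F\ge1}\ \int_{F\cap\{g>0\}}\alpha_F\!\left(\frac{\eta}{|\xi|}\right)\kappa_{\dim F}(\xi,H)\,dt\ +\sum_{z\text{ vertex}}\alpha_z\,g(z)_+ ,\tag{1.2}$$

where $dt$ is Lebesgue measure on $F$ and the integrand is zero when $\xi=0$. Our penalty function is

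$$\rho(x,\mu)=\mu f(x)+\sum_{i=1}^mP_{T_i}\big(-\phi_i(x,\cdot)\big),\qquad\mu>0.\tag{1.3}$$

For example, on an interval,

$$P_{[a,b]}(g)=\tfrac12\int_{\{g>0\}}|g'|\,dt+\tfrac12g(a)_++\tfrac12g(b)_+ .$$

For $p=2$ the interior term is $(2\pi)^{-1}\int_{\{g>0\}}(-\tau^T\nabla^2g\,\tau)_+\,dt$, where $\tau$ is a unit vector orthogonal to $\nabla g$. Formula (1.2) involves no maximization and no identification of connected components.

For comparison we use

$$V(x)=\max_i\max_{t\in T_i}\big(-\phi_i(x,t)\big)_+,\qquad\rho_\infty(x,\mu)=\mu f(x)+V(x).$$

A penalty function is *exact* at a feasible point $x^*$ if $x^*$ is a local minimizer of it for all sufficiently small $\mu>0$. An index $t\in T_i$ is *active* at $x^*$ if $\phi_i(x^*,t)=0$. The letter $C$ denotes constants that may change from line to line.

## 2. Exactness

For $u\in\mathbb R^p$ and $s>0$, let $N(u,s)$ be the number of local minimizers of $u^Tt$ on $\{t\in T: g(t)\ge s\}$.

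**Lemma 2.1.** *If $g$ is $C^{p+1}$ near $T$ and $U$ is standard normal in $\mathbb R^p$, then*

$$P_T(g)=\int_0^\infty \mathbb E\,N(U,s)\,ds .\tag{2.1}$$

**Proof.** The proof is given in Appendix 1. □

Let $\Omega_1,\Omega_2,\dots$ be the connected components of $\{t\in T:g(t)>0\}$, of which there may be infinitely many. Put

$$W(g)=\sum_j\max_{\Omega_j}g .$$

**Theorem 2.2.** *If $g$ is $C^{p+1}$ near $T$, then*

$$P_T(g)\ge W(g)\ge\max_T g_+ .$$

*Moreover, $P_T(g)=W(g)$ if all the sets $\Omega_j\cap\{g\ge s\}$, $s>0$, are convex.*

**Proof.** The set $\Omega_j\cap\{g\ge s\}$ is compact and relatively open in $T\cap\{g\ge s\}$. It is nonempty exactly when $s\le\max_{\Omega_j}g$. In that case it contains a minimizer of $u^Tt$, which is counted by $N(u,s)$. Integrating over $s$ in (2.1) gives $P_T(g)\ge W(g)$.

If the set is convex, each local minimizer in it minimizes $u^Tt$ over the whole set. That minimizer is unique for almost every $u$, because the support function is differentiable almost everywhere. This gives equality. □

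**Theorem 2.3.** *A feasible point that is a local (global) minimizer of $\rho_\infty(\cdot,\mu)$ is a local (global) minimizer of $\rho(\cdot,\mu)$. In particular, $\rho$ is exact at a local solution $x^*$ of SIP if there is a vector $d$ such that*

$$\nabla_x\phi_i(x^*,t)^Td>0\quad\text{for all $i$ and all active }t\in T_i.\tag{2.2}$$

**Proof.** By Theorem 2.2, $\rho\ge\rho_\infty$, and both equal $\mu f$ at feasible points. This proves the first statement.

Assume (2.2). By compactness there are $c>0$, a ball about $x^*$ and neighbourhoods of the active sets such that, for $x$ in the ball, $\nabla_x\phi_i^Td\ge c$ on these neighbourhoods and $\phi_i>0$ off them. Hence $x+V(x)d/c$ is feasible for $x$ near $x^*$. It follows that $f(x)\ge f(x^*)-CV(x)$, so $\rho_\infty$ is exact at $x^*$. □

Conn and Gould could not decide whether their function is convex in the convex–concave case, and so obtained only a partial converse to exactness. For (1.3) the full converse holds.

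**Corollary 2.4.** *Suppose that $f$ is convex and that each $\phi_i$ is concave in $x$ and quasiconvex in $t$. Then*

$$\rho(x,\mu)=\mu f(x)+\sum_i\max_{t\in T_i}\big(-\phi_i(x,t)\big)_+ ,$$

*which is convex in $x$. If SIP has a solution and a strictly feasible point, then for all small $\mu$ the local minimizers of $\rho(\cdot,\mu)$ are precisely the solutions of SIP.*

**Proof.** The formula is the equality case of Theorem 2.2. Let $f^*$ be the optimal value, and let $\phi_i(\bar x,t)\ge\sigma>0$ for all $i$ and $t$. The point $(\sigma x+V(x)\bar x)/(\sigma+V(x))$ is feasible, so

$$f(x)\ge f^*-V(x)\,(f(\bar x)-f^*)/\sigma .$$

If $\mu(f(\bar x)-f^*)<\sigma$, then $\rho(x,\mu)>\mu f^*$ at every infeasible $x$. The result follows by convexity. □

We next identify $\rho$ under the usual hypothesis for local reduction.

**Assumption 2.** The point $x^*$ is feasible. At each active index $t\in T_i$, lying in the face $F$, the vector $\nabla_t\phi_i(x^*,t)$ is in the relative interior of $K_F$, and $\nabla_{tt}\phi_i(x^*,t)$ is positive definite on $E_F$.

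The active indices are then isolated, so they form a finite set $\{t_{ik}^*\}$. For $x$ near $x^*$, let $\psi_{ik}(x)$ be the minimum of $\phi_i(x,\cdot)$ over a small fixed neighbourhood of $t^*_{ik}$ in $T_i$. Locally, SIP is the finite problem with constraints $\psi_{ik}(x)\ge0$.

**Theorem 2.5.** *Suppose that Assumption 2 holds and that, for each $i$, either*

(a) *every active index lies in the interior of $T_i$ or in a face of dimension $p_i-1$, or*

(b) *$T_i=[-1,1]^{p_i}$, and the $i$th term of (1.3) is formed in the variables $\theta\in[0,\pi]^{p_i}$, where $t_j=\cos\theta_j$.*

*Then, for all $x$ in a neighbourhood of $x^*$,*

$$\rho(x,\mu)=\mu f(x)-\sum_{i,k}\min\big(0,\psi_{ik}(x)\big).\tag{2.3}$$

**Proof.** Drop the subscript $i$. We claim that at each active index the Hessian of $\phi$ is positive definite on the orthogonal complement of its gradient. In case (a) this is Assumption 2.

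In case (b) the gradient in $\theta$ has entries $-\phi_j\sin\theta_j$, all of which vanish. The Hessian has entries $\phi_{jl}\sin\theta_j\sin\theta_l-\delta_{jl}\phi_j\cos\theta_j$. Its block for the coordinates with $|t_j|<1$ is positive definite. The remaining block is diagonal with entries $|\phi_j|>0$, and the mixed entries vanish. This proves the claim.

Consequently $\nabla^2\phi+M\nabla\phi\nabla\phi^T$ is positive definite at the active indices for large $M$. So there are disjoint closed balls about these indices on which $e^{M\phi(x,\cdot)}$ is convex for all $x$ near $x^*$. For $x$ close enough to $x^*$, there is no violation outside the balls. The equality case of Theorem 2.2 now gives (2.3). □

Thus the local theory of the finite ℓ₁ penalty applies unchanged. For instance, suppose that $f$ is $C^2$ and that the reduced problem has unique multipliers $\lambda_{ik}$ satisfying the second-order sufficient conditions. Then $x^*$ is a strict local minimizer of $\rho$ when $\mu\max\lambda_{ik}<1$ (Han and Mangasarian (1979)), whereas $\rho_\infty$ requires $\mu\sum\lambda_{ik}\le1$.

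## 3. Continuity in the general case

We now drop Assumption 2. Violations may merge, split or flatten, and a constraint may vanish on an open set. For $q\ge3$ the integrand (1.1) can be unbounded near critical points, so even the finiteness of $\rho$ needs proof.

We first note that the weights are $C^1$ and satisfy

$$|\nabla\alpha_F(v)|\le C,\qquad|v^T\nabla\alpha_F(v)|\le C.\tag{3.1}$$

Indeed, $\alpha_F(v)=\int_0^\infty\Gamma(rv)\varrho(r)\,dr$, where $\varrho$ is the density of $|U'|$ and $\Gamma(y)=\Pr[U''\in y+K_F]$ is smooth with bounded gradient. This gives the first bound. Integration by parts gives $v^T\nabla\alpha_F(v)=-\int_0^\infty\Gamma(rv)(r\varrho(r))'\,dr$, and hence the second.

**Lemma 3.1.** *Let $g$ be $C^{p+1}$ near $T$, and let $F$ be a face of dimension $q\ge1$. Then*

$$\int_{F\cap\{|\xi|\le r\}}\kappa_q(\xi,H)\,dt\le Cr^{1/q},\qquad0<r\le1,$$

*where $C$ depends only on $T$ and on a bound for the $C^{p+1}(T)$ norm of $g$.*

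**Proof.** The proof is given in Appendix 2. □

**Theorem 3.2.** *Under Assumption 1, $\rho(\cdot,\mu)$ is finite and continuous on $\mathbb R^n$.*

**Proof.** Finiteness follows from Lemma 3.1, since $\kappa_q$ is bounded where $|\xi|\ge1$.

Let $g_j\to g$ in $C^{p+1}(T)$. The vertex terms converge. Fix a face $F$ of positive dimension and $0<r\le1/2$, and let $\xi$ refer to the limit $g$. On $F\cap\{|\xi|>r\}$ the integrands are uniformly bounded for large $j$. They converge pointwise outside $\{g=0,\ \xi\ne0\}$, which is a null set in $F$. So these parts of the integrals converge.

On $F\cap\{|\xi|\le r\}$ we have $|\xi_j|\le2r$ for large $j$. By Lemma 3.1, the remaining parts are at most $Cr^{1/q}$. Now let $r\to0$. □

Smoothness alone cannot give a Lipschitz bound for any penalty that dominates $W$ and vanishes at feasible points. If $h\ge0$ is a smooth function with infinitely many isolated zeros in an interval, then $W(x-h)/x\to\infty$ as $x\downarrow0$. We therefore make the following assumption.

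**Assumption 3.** Each $\phi_i$ is real analytic on a neighbourhood of $\mathbb R^n\times T_i$.

We use it through the uniform finiteness theorem for subanalytic families (see van den Dries and Miller (1996)), in the following form.

(UF) *Let $X$ be a closed ball and let $h$ be a vector function, analytic near $X\times T$. Let $S_{x,y}\subset T$ be defined by a fixed finite system of polynomial equations and strict or weak inequalities in $(t,y,h(x,t))$. Then the number of connected components of $S_{x,y}$ is bounded independently of $x\in X$ and $y\in\mathbb R^k$.*

In particular, the number of isolated points of $S_{x,y}$ is bounded.

**Theorem 3.3.** *Suppose that Assumptions 1 and 3 hold.*

(i) *On each closed ball $X$ there is a constant $C$ such that $V(x)\le\rho(x,\mu)-\mu f(x)\le CV(x)$. Hence $\rho$ is exact at a feasible point if and only if $\rho_\infty$ is.*

(ii) *The function $\rho(\cdot,\mu)$ is locally Lipschitz on $\mathbb R^n$.*

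(iii) *Let $x^*$ be feasible, with finitely many active indices $t_{ik}^*$. If $x^*$ is a stationary point of $\rho(\cdot,\mu)$ in the sense of Clarke (1983), then there are $\lambda_{ik}\ge0$ with $\nabla f(x^*)=\sum\lambda_{ik}\nabla_x\phi_i(x^*,t^*_{ik})$.*

**Proof.** Fix $X$, a constraint $g=-\phi_i$ and a face $F$ of dimension $q\ge1$, with orthonormal coordinates. Let $I(x)$ be the corresponding term of (1.2). Where $\xi\ne0$, put $\gamma=\xi/|\xi|$. All constants below are independent of $x\in X$.

An equation $\gamma_l=y$ is equivalent to the conditions $|\xi|^2>0$, $\xi_l^2=y^2|\xi|^2$ and $\xi_ly\ge0$. So (UF) applies to any system that prescribes some of the coordinates of $t$, $g$ and $\gamma$.

*Step 1: two integral bounds.* The map $t\mapsto(g,\gamma)\in\mathbb R\times\mathbb S^{q-1}$ has Jacobian $|\xi|^{2-q}|\det A|$; see (A1.1). Points of a fibre at which the Jacobian is nonzero are isolated in the fibre, so their number is bounded. The area formula gives

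$$\int_{F\cap\{0<g\le\varepsilon\}}\kappa_q\,dt\le C\varepsilon\qquad\text{for all }\varepsilon>0.\tag{3.2}$$

Taking $\varepsilon=V(x)$ and adding the vertex terms proves the upper bound in (i). The lower bound is Theorem 2.2.

Let $J(x,t)$ be the sum of the absolute values of all minors of orders $0,\dots,q-1$ of the matrix $D_t\gamma$. The minor of order zero is $1$, and we put $J=0$ where $\xi=0$. We claim that, for every ball $B$ of radius $\delta\le1$,

$$\int_{F\cap B}J\,dt\le C\delta.\tag{3.3}$$

A minor of order $j$ is the Jacobian of $j$ components of $\gamma$ with respect to $j$ variables, the others being fixed. This map takes values in $[-1,1]^j$. By (UF), each value has a bounded number of preimages with nonzero Jacobian. So the integral of the absolute minor over the $j$ variables is at most $C$. Integration over the other $q-j\ge1$ variables gives (3.3). Covering $F$ by unit balls also gives $\int_FJ\,dt\le C$.

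*Step 2: the derivatives of the integrand are bounded by $J$.* At each point, $\kappa_q$ equals either $0$ or

$$\tilde\kappa=\omega_q^{-1}|\xi|^{-q}\,\xi^T\operatorname{adj}(H)\,\xi=\omega_q^{-1}|\xi|^{2-q}\det A .$$

From these two expressions,

$$\frac{|\tilde\kappa|}{|\xi|}+|\partial_\xi\tilde\kappa|\le C|\xi|^{1-q}\,|\operatorname{adj}(H)\gamma|,\qquad|\partial_H\tilde\kappa|\le C|\xi|^{2-q}\,|\operatorname{adj}A| .$$

When $q=1$ we have $\partial_H\tilde\kappa=0$, and the second bound is not needed.

Now $D_t\gamma=-|\xi|^{-1}(\mathrm{Id}-\gamma\gamma^T)H$. At a given point choose an orthonormal basis whose last vector is $\gamma$. This changes $J$ by at most a constant factor. In this basis the first $q-1$ rows of $D_t\gamma$ are those of $-H/|\xi|$. Up to sign, the entries of $\operatorname{adj}(H)\gamma$ are minors of order $q-1$ taken from those rows of $H$. The entries of $\operatorname{adj}A$ are minors of order $q-2$ from the same rows. Therefore

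$$|\tilde\kappa|/|\xi|+|\partial_\xi\tilde\kappa|+|\partial_H\tilde\kappa|\le CJ.\tag{3.4}$$

*Step 3: regularization.* Let $\chi(y)=\min(1,y_+)$ and

$$z_\varepsilon=\chi(g/\varepsilon)\,\chi(|\xi|/\varepsilon-1)\,\alpha_F(\eta/|\xi|)\,\kappa_q(\xi,H),\qquad I_\varepsilon(x)=\int_Fz_\varepsilon\,dt .$$

The function $z_\varepsilon$ is Lipschitz in $x$. By monotone convergence, $I_\varepsilon(x)\to I(x)$ as $\varepsilon\downarrow0$.

Let $x$ move along a segment in $X$ with unit direction $d$, and denote the derivative by a dot. The quantities $\dot g,\dot\xi,\dot\eta,\dot H$ are bounded. The second and third factors of $z_\varepsilon$ have derivatives at most $C/|\xi|$ in absolute value, the third by (3.1). The derivative of $\kappa_q$ is almost everywhere either zero or that of $\tilde\kappa$. Hence (3.4) gives, for each $t$ and almost everywhere on the segment,

$$\dot z_\varepsilon=\varepsilon^{-1}\,\beta\,\kappa_q\,\dot g\,\mathbf 1_{\{0<g<\varepsilon\}}+R,\qquad0\le\beta\le1,\quad|R|\le CJ\,\mathbf 1_{\{g>0\}},\tag{3.5}$$

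with $C$ independent of $\varepsilon$.

Integrate over the segment and over $F$. By (3.2) and (3.3), $|I_\varepsilon(x)-I_\varepsilon(x')|\le C|x-x'|$. The same bound holds for the limit $I$. The vertex terms are Lipschitz, so (ii) follows.

*Step 4: stationary points.* Take $X$ centred at $x^*$. Let $d$ be a unit vector with $\nabla_x\phi_i(x^*,t^*_{ik})^Td\ge0$ for all $i,k$, and let $0<\delta\le1$. For $x$ close to $x^*$, every violated index lies within $\delta$ of an active index and satisfies $\dot g\le\delta$. Then (3.2), (3.3) and (3.5) give

$$I(x+\tau d)-I(x)\le C\delta\tau$$

for such $x$ and small $\tau>0$. The vertex terms satisfy the same bound.

Since $\delta$ is arbitrary, the Clarke derivative of $\rho$ at $x^*$ along $d$ is at most $\mu\nabla f(x^*)^Td$. Stationarity gives $\nabla f(x^*)^Td\ge0$, and Farkas' lemma gives (iii). □

## 4. The need for curvature

Formula (1.2) uses first derivatives when $p=1$ and second derivatives when $p\ge2$. We show that these orders cannot be lowered. Consider any penalty

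$$Q(g)=\int_{T\cap\{g>0\}}L(t,g(t),\nabla g(t))\,d\nu(t),$$

where $L\ge0$ is Borel measurable and $\nu$ is a σ-finite Borel measure on $T$. This allows arbitrary weights, fractional powers and boundary terms. We test $Q$ on the problems

$$\underset{x\in\mathbb R}{\text{minimize}}\ -x\quad\text{subject to}\quad|t-z|^2-x\ge0\quad\forall t\in T,\tag{4.1}$$

with $z$ in the interior of $T$. Their solution $x^*=0$ satisfies (2.2) and Assumptions 1–3.

**Theorem 4.1.** *Suppose that $Q$ gives an exact penalty function for (4.1) for every $z$ in some open ball in $T$. Regard $Q$ as a function on the space of polynomials of degree at most two.*

(i) *If $p\ge2$, then $Q$ is not locally Lipschitz. If $p\ge3$, it is discontinuous at some polynomial $g\le0$.*

(ii) *If $L$ does not depend on $\nabla g$, these conclusions hold for $p\ge1$ and $p\ge2$ respectively.*

**Proof.** For $0<a\le1$ and $|y|<\sqrt a$, put

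$$\Lambda_a(y)=\int_TL(t,a-|y|^2,-2y)\,d\nu(t).$$

Exactness gives $\liminf_{a\downarrow0}Q(a-|\cdot-z|^2)/a>0$ for each $z$ in the ball. By Tonelli's theorem and Fatou's lemma, there is $c>0$ such that, for all small $a$,

$$\int_{|y|<\sqrt a}\Lambda_a(y)\,dy=\int_{\mathbb R^p}Q(a-|\cdot-z|^2)\,dz\ge ca.\tag{4.2}$$

Now consider the ridges $g_{a,e,b}(t)=a-(e^Tt-b)^2$, with $|e|=1$. They present the same pairs of values and gradients as the round peaks, but on larger sets. In polar coordinates,

$$\int_{\mathbb S^{p-1}}\int_{\mathbb R}Q(g_{a,e,b})\,db\,de=\int_{\mathbb S^{p-1}}\int_{-\sqrt a}^{\sqrt a}\Lambda_a(re)\,dr\,de=2\int_{|y|<\sqrt a}\frac{\Lambda_a(y)}{|y|^{p-1}}\,dy\ge2c\,a^{(3-p)/2}.$$

The first integrand vanishes when $|b|>1+\max_T|t|$. Hence there are $c'>0$ and pairs $(e_a,b_a)$ in a fixed compact set with

$$Q(g_{a,e_a,b_a})\ge c'a^{(3-p)/2},\qquad Q(g_{0,e_a,b_a})=0 .$$

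These two polynomials differ by the constant $a$. Passing to a convergent subsequence of $(e_a,b_a)$ as $a\downarrow0$ proves (i).

If $L$ does not depend on $\nabla g$, then $\Lambda_a(y)$ is the value of $Q$ at the constant function $a-|y|^2$. By (4.2), some constant function with value in $(0,a]$ has penalty at least $c'a^{1-p/2}$. This proves (ii). □

We now allow derivatives of any order, and ask which integrands reproduce the ℓ₁ penalty. Let $S\subset\mathbb R^p$ be a compact convex set with nonempty interior. A *peak* on $S$ is a function $g$ with the following properties:

- it is $C^\infty$ near $S$, positive in the interior of $S$ and zero on its boundary;
- $-\nabla^2g(t)$ is positive definite on $\nabla g(t)^\perp$ for every $t\in S$.

As in Theorem 2.5, $e^{-Mg}$ is convex on $S$ for large $M$. After extending $g$ negatively outside $S$, Theorem 2.2 gives $\int_S\kappa_p\,dt=\max_Sg$.

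**Theorem 4.2.** *Let $k\ge2$, and let $L(g,\nabla g,\dots,\nabla^kg)$ be continuous and nonnegative on $\{g>0,\ \nabla g\ne0\}$. Suppose that $L$ is invariant under orthogonal changes of $t$, and that*

$$\int_SL(g,\nabla g,\dots,\nabla^kg)\,dt=\max_Sg\tag{4.3}$$

*for every $S$ and every peak $g$ on $S$. Then $L=\kappa_p(\nabla g,-\nabla^2g)$ wherever $-\nabla^2g$ is positive definite on $\nabla g^\perp$. Consequently $L\ge\kappa_p$ throughout its domain.*

**Proof.** We call a list of values of $g,\nabla g,\dots,\nabla^kg$ a jet, and write $s=g$, $\xi=\nabla g$, $H=-\nabla^2g$. A jet is *admissible* if $s>0$, $\xi\ne0$ and $H$ is positive definite on $\xi^\perp$.

*Step 1: every admissible jet is the jet of a peak at the origin.* For large $M$, the matrix $B=H+M\xi\xi^T$ is positive definite. The Schur complement formula shows that $M\xi^TB^{-1}\xi\to1$ as $M\to\infty$. So the strictly convex quadratic

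$$w(t)=e^{-Ms}\big(1-M\xi^Tt+\tfrac M2t^TBt\big)$$

is positive for large $M$. The function $-M^{-1}\log w$ is a peak on $\{w\le1\}$ with the required $s,\xi,H$. To prescribe the higher derivatives, add a polynomial with terms of degrees $3,\dots,k$, cut off smoothly at radius $\varepsilon$. This change is $O(\varepsilon)$ in $C^2$, so the result is still a peak.

*Step 2: $L$ is affine in rank-one directions.* We use the oscillation argument familiar for null Lagrangians (see Ball, Currie and Olver (1981)). Suppose that, on admissible jets, $L$ depends only on derivatives of order at most $j$, where $j\ge2$. Fix a vector $e$, an admissible jet and a peak $g$ realizing it at $0$. Put

$$g_\varepsilon(t)=g(t)+\varepsilon^j\theta(t)\,h(e^Tt/\varepsilon).$$

Here $h$ is smooth and 1-periodic with $|h^{(j)}|\le\delta$. The smooth function $0\le\theta\le1$ is supported in a small closed ball about $0$ on which $0<g<\max g$ and $\nabla g\neq0$.

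If $\delta$ is small, depending only on $g$ and $e$, then for small $\varepsilon$ the function $g_\varepsilon$ is a peak with the same maximum as $g$. Its derivatives of order below $j$ converge uniformly to those of $g$, and

$$\nabla^jg_\varepsilon=\nabla^jg+\theta\,h^{(j)}(e^Tt/\varepsilon)\,e^{\otimes j}+O(\varepsilon).$$

Letting $\varepsilon\to0$ in (4.3), and displaying only the last argument of $L$, we obtain

$$\int\!\!\int_0^1\Big[L\big(\nabla^jg(t)+\theta(t)h^{(j)}(y)e^{\otimes j}\big)-L\big(\nabla^jg(t)\big)\Big]dy\,dt=0 .$$

Let $\theta$ tend to the indicator of a ball about $0$, divide by its volume, and shrink the ball. Then let $h^{(j)}$ tend to the function equal to $\delta$ and $-\delta$ on the two halves of a period. This gives, at the chosen jet and for all small $\delta$,

$$L(\nabla^jg+\delta e^{\otimes j})+L(\nabla^jg-\delta e^{\otimes j})=2L(\nabla^jg).$$

A continuous function on an interval with this local midpoint property at every point is affine. So $L$ is affine on every segment of admissible jets with direction $e^{\otimes j}$.

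*Step 3: only the tangential Hessian matters.* A nonnegative affine function on a whole line is constant. If $j\ge3$, every line of direction $e^{\otimes j}$ through an admissible jet consists of admissible jets. These directions span the symmetric tensors, so $L$ does not depend on $\nabla^jg$. By descending induction, $L=L(s,\xi,H)$ on admissible jets.

Put $\gamma=\xi/|\xi|$, and write $H=\begin{pmatrix}A&b\\ b^T&c\end{pmatrix}$ with respect to $\xi^\perp\oplus\mathbb R\gamma$. Admissibility does not involve $b$ or $c$. The choice $e=\gamma$ shows that $L$ does not depend on $c$.

For $\tau\perp\xi$, the choice $e=\varepsilon\tau+\gamma$ shows that $y\mapsto L(A+y\varepsilon\tau\tau^T,\,b+y\tau)$ is affine while its first argument is positive definite. Let $\varepsilon\to0$. Then $y\mapsto L(A,b+y\tau)$ is affine on $\mathbb R$, and hence constant. So $L$ does not depend on $b$.

By invariance, $L$ is now a function of $s$, $v=|\xi|$ and the eigenvalues of $A$. It is symmetric in the eigenvalues and, by Step 2, affine in each. Thus

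$$L=\sum_{l=0}^{p-1}c_l(s,v)\,\sigma_l(A),$$

where $\sigma_l$ is the $l$th elementary symmetric function of the eigenvalues and the $c_l$ are continuous. Letting all but $l$ eigenvalues tend to zero, and then the rest to infinity, shows that $c_l\ge0$.

*Step 4: radial peaks determine the coefficients.* Let $g(t)=h(|t|)$, where $h$ is smooth and even, $h''(0)<0$, $h'<0$ on $(0,R]$ and $h(R)=0$. Then (4.3) reads

$$\omega_p\sum_{l=0}^{p-1}\binom{p-1}{l}\int_0^Rc_l(h,|h'|)\,|h'|^l\,r^{p-1-l}\,dr=h(0).\tag{4.4}$$

Suppose that $c_l(s,v)>0$ for some $l<p-1$. Choose $h$ with $h(0)=2s$ and $h(r)=s-v(r-r_0)$ on a small interval of fixed length about $r_0$. As $r_0\to\infty$, the left side of (4.4) tends to infinity, which is impossible. So $c_l=0$ for $l<p-1$.

Put $\beta(s,v)=\omega_pc_{p-1}(s,v)v^{p-2}$, and let $v(s)$ be the value of $|h'|$ at height $s$. Then (4.4) becomes

$$\int_0^{h(0)}\beta(s,v(s))\,ds=h(0).$$

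Any smooth positive modification of $v(\cdot)$ on a compact subinterval of $(0,h(0))$ defines another radial peak of the same height. Hence $\beta$ does not depend on $v$. Varying $h(0)$ then gives $\beta=1$, so $L=\kappa_p$ on admissible jets. On all other jets, $\kappa_p=0\le L$. □

## 5. Conclusions and future research

For analytic constraints on polytopes, (1.3) is an integral penalty that is locally Lipschitz and is exact in precisely the cases in which the ℓ∞ penalty is. It uses the fewest derivatives possible for a nonnegative integrand. Its interior integrand is the smallest that meets the conditions of Theorem 4.2. We make no uniqueness claim for the boundary weights.

Outside the convex–concave case, $\rho$ can have infeasible local minimizers. This is true of every finite continuous penalty $P\ge W$. Take $g_1\equiv2$ and a smooth $g_0\le1$ with more than $P(g_1)$ separate violations of height one. The constraint $g_x=(1-x)g_0+xg_1\le0$ is linear in $x$, strictly feasible for $x<-1$ and infeasible for $x\ge0$. Since $P(g_0)>P(g_1)$ and $P(g_x)\to\infty$ as $x\to\infty$, the penalty function has a local minimizer with $x>0$ for all small $\mu$.

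Our results concern the exact integrals, and we have not analysed an algorithm. Any fixed quadrature rule can miss a narrow violation. Adaptive rules for (1.2), and their use within a second-order method, remain to be studied.

## Appendix 1. Proof of Lemma 2.1

Let $F$ be a face of dimension $q\ge1$. On $F\cap\{\xi\ne0\}$ define the $C^1$ map $G=(g,\gamma)$ into $\mathbb R\times\mathbb S^{q-1}$, where $\gamma=\xi/|\xi|$. For $q=1$ the sphere carries counting measure. The differential of $g$ vanishes on $E_F\cap\xi^\perp$, and there the differential of $\gamma$ is $-A/|\xi|$. So the Jacobian of $G$ is

$$|\xi|\cdot|\det(A/|\xi|)|=|\xi|^{2-q}|\det A|.\tag{A1.1}$$

Write $u=u'+u''\in E_F\oplus E_F^\perp$. By Sard's theorem, almost every $(u,s)$ has the following properties for all such faces:

- $u'\ne0$;
- $s$ is a regular value of $g|_F$;
- $(s,u'/|u'|)$ is a regular value of $G$.

We may also assume that $s$ is not the value of $g$ at a vertex. Fix such a pair.

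A vertex $z$ is a local minimizer exactly when $g(z)>s$ and $u\in K_z$. It therefore contributes $\alpha_zg(z)_+$ to the right side of (2.1).

Let $t\in F$ be a local minimizer. Since $u'\ne0$, we have $g(t)=s$, and so $\xi\ne0$. The direction $\xi$ is tangent to $F$ and increases $g$, while the constraints defining $T$ are linear. Hence the Kuhn–Tucker conditions hold: $u=\lambda\nabla g+w$, with $\lambda\ge0$ and $w\in K_F$. Taking components gives $\lambda=|u'|/|\xi|>0$ and

$$G(t)=(s,u'/|u'|),\qquad w=u''-|u'|\,\eta/|\xi|\in K_F.\tag{A1.2}$$

The second-order necessary condition within $F$ makes $A$ positive semidefinite. Since $G(t)$ is a regular value, $A$ is positive definite.

Conversely, suppose that (A1.2) holds with $w$ in the relative interior of $K_F$, and that $A$ is positive definite. The critical cone at $t$ is then $E_F\cap\xi^\perp$, on which the Hessian of the Lagrangian is $\lambda A$. So $t$ is a strict local minimizer.

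The direction $U'/|U'|$ is uniform on the sphere and independent of $(|U'|,U'')$. For a fixed $t$, the second condition in (A1.2) has probability $\alpha_F(\eta/|\xi|)$, whether we use $K_F$ or its relative interior. Therefore $F$ contributes

$$\frac1{\omega_q}\int_0^\infty\int_{\mathbb S^{q-1}}\ \sum_{\substack{t\in G^{-1}(s,\theta)\\ A(t)\text{ positive definite}}}\alpha_F(\eta/|\xi|)\ d\theta\,ds$$

to the right side of (2.1). By the area formula and (A1.1), this is the term for $F$ in (1.2). □

## Appendix 2. Proof of Lemma 3.1

For $q=1$ we have $\kappa_1=|\xi|/2$, and the result is immediate. Let $q\ge2$. We use Yomdin's method of combining local polynomial approximation with algebraic bounds (see Yomdin and Comte (2004)).

Put $\delta=r^{1/q}$, and cover $F$ by at most $C\delta^{-q}$ cubes of side $\delta$ in its affine hull. Let $B$ be one of these cubes that meets $F$. Let $\pi$ be the Taylor polynomial of degree $q-1$ of the map $\xi$ at a point of $F\cap B$. Since $F\cap B$ is convex, on this set

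$$|\xi-\pi|\le Cr,\qquad|D\xi-D\pi|\le Cr/\delta .$$

Let $\Delta$ be a minor of order $q-1$ of $D\xi=-H$. By multilinearity,

$$|\Delta|\le C\sum_{j=0}^{q-1}(r/\delta)^{q-1-j}\sum|\Delta_j| ,$$

where the inner sum is over the minors $\Delta_j$ of order $j$ of $D\pi$.

Each $\Delta_j$ is the Jacobian of a polynomial map in $j$ variables, the others being fixed. By Bézout's theorem, each value of this map has at most $(q-1)^j$ preimages with nonzero Jacobian. Also $|\pi|\le Cr$ wherever $|\xi|\le r$. The area formula in the $j$ variables, followed by integration in the others, gives

$$\int_{F\cap B\cap\{|\xi|\le r\}}|\Delta_j|\,dt\le Cr^j\delta^{q-j}.$$

So each cube contributes at most $Cr^{q-1}\delta$ to the integral of $|\Delta|$. Summing over the cubes,

$$\int_{F\cap\{|\xi|\le r\}}|\Delta|\,dt\le Cr^{q-1}\delta^{1-q}=Cr^{q-2+1/q}.$$

Finally, $\det A=\gamma^T\operatorname{adj}(H)\gamma$, so $\kappa_q\le C|\xi|^{2-q}\sum|\Delta|$. The integral of $\kappa_q$ over $F\cap\{r/2<|\xi|\le r\}$ is therefore at most $Cr^{1/q}$. Applying this with $r,r/2,r/4,\dots$ and summing proves the lemma. □
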